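# CONVEX MINIMIZATION WITH A GENERIC OPERATOR: LIPSCHITZ BEHAVIOR OF SOLUTIONS WITH NONZERO COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of $U(x)+V(Ax+y)-\langle p,x\rangle$ in finite dimension, where the closed proper convex functions $U,V$ and the vectors $p,y$ are arbitrary and fixed. For almost every operator $A$, a solution–multiplier pair $(x,q)$ with $\langle q,Ax\rangle\neq0$ is unique, satisfies a pointwise Lipschitz estimate in all three parameters $(p,y,A)$, and is differentiable in $A$. When only $A$ receives Gaussian noise and the normalized coupling is bounded below, we obtain a tail bound for the Lipschitz constant of optimal order in the dimension, the noise level and the threshold. If we only assume $x\ne0$ and $q\ne0$, uniqueness and a log-Lipschitz estimate still hold almost everywhere, but the Lipschitz estimate may fail on a set of positive measure. For semialgebraic data, this weaker assumption generically yields Lipschitz dependence on a full neighborhood.

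## INTRODUCTION

**1.** Let $X$ and $Y$ be nonzero Euclidean spaces, and let $U:X\to\mathbb R\cup\{+\infty\}$ and $V:Y\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Aubin [1] studied the minimizers $x$ of $U(x)+V(Ax+y)-\langle p,x\rangle$, together with their Lagrange multipliers $q$, through the system

$$p\in\partial U(x)+A^*q,\qquad y\in-Ax+\partial V^*(q).\tag{1}$$

He asked whether a solution $z=(x,q)$ persists when $(p,y,A)$ moves, whether it moves at a Lipschitz rate, and what its marginal variations are. He answered these questions under a surjectivity assumption on generalized second derivatives at the solution.

We investigate whether a generic choice of the operator *alone* can replace this assumption. Thus $U,V,p,y$ are given once and for all, as happens when a sensing matrix is drawn at random, or when a technology matrix is noisy while costs and demands are exact. We prove the following.

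a) For almost every $A$, a solution with $x\neq0$ and $q\ne0$ is the only solution. It persists under a small change of $(p,y,A)$ of size $\delta$, and it moves by $O(\delta\log(1/\delta))$.

b) For almost every $A$, a solution whose *coupling* $\langle q,Ax\rangle$ is nonzero moves by $O(\delta)$ and is differentiable with respect to $A$.

c) Let $N=\dim X+\dim Y$, and let $A$ be obtained from any $A_0$ by adding independent centered Gaussian entries of variance $\sigma^2$. The Lipschitz constant $\kappa$ of Definition 4.1 satisfies

$$\mathbb P\Big(\text{some solution has }|\langle q,Ax\rangle|\ge\vartheta\|A\||z|^2>0\text{ and }\kappa>t\Big)\le\frac{C\sqrt N}{\vartheta^{7}\sigma t},\tag{2}$$

where $C$ is an absolute constant. The order $\sqrt N/(\sigma t)$ is optimal.

d) If $\partial U$ and $\partial V$ have semialgebraic graphs and $A$ avoids a proper algebraic subset, then the existence of a solution with $x\ne0$ and $q\neq0$ implies that the solution map is single-valued and Lipschitz on a neighborhood of $(p,y,A)$.

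The coupling assumption in b) cannot be dropped. We construct a finite convex function on $\mathbb R^2$ whose minimizer along a line through the origin varies with the line like a Weierstrass function. The assumption is often easy to check. If $U$ is positively homogeneous, the coupling equals $\langle p,x\rangle-U(x)$. In a conic linear program, for instance, it is nonzero exactly when the optimal value is nonzero.

The estimates in a), b) and c) compare the reference parameter with an arbitrary nearby one. For general convex data, no Lipschitz estimate between two arbitrary nearby parameters is available (Example 3). We do not claim that the logarithm in a) or the exponent $7$ in (2) is optimal.

**2.** Criteria for Lipschitz behavior at a given solution have been greatly refined since Aubin's paper; see Benko & Rockafellar [1] and Gfrerer & Outrata [1]. Genericity theorems, in turn, usually let $p$ and $y$ vary. This applies to the differentiability theorem of Mignot [1] for monotone maps, and to the results of Spingarn & Rockafellar [1], Alizadeh, Haeberly & Overton [1] and Drusvyatskiy, Ioffe & Lewis [1]. They give no information about a prescribed pair $(p,y)$.

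The closest results we know for a generic operator concern special problems. Tibshirani [1] and Schneider & Tardivel [1] prove uniqueness for least squares penalized by polyhedral norms. For such problems, Cui, Hoheisel, Nghia & Sun [1] show that local single-valuedness implies Lipschitz continuity.

On the quantitative side, Sankar, Spielman & Teng [1] obtain the order $\sqrt N/(\sigma t)$ for the tail of $\|A^{-1}\|$. Dunagan, Spielman & Teng [1] estimate Renegar's condition number for linear programs, which measures the stability of feasibility. Anagnostides & Sandholm [1] prove a polynomial error bound for zero-sum games on simplices when only the payoff matrix is perturbed. Inequality (2) gives, for solutions with normalized coupling bounded below, the order known for linear systems, uniformly over all convex $U$ and $V$.

**3.** The obstacle is the following. Replacing $A$ by $A+B$ acts on a solution like a change $(-B^*q,Bx)$ of $(p,y)$, and this vector is always orthogonal to $z$. One direction is missing. The points of the subdifferential graphs reached by varying $A$ lie in a quadric, where an almost-everywhere theorem for monotone maps need not say anything.

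We therefore separate the direction of $z$ from its length. The direction is controlled by an injective change of variable in the space of operators. It adds to $A$ a rank-one operator depending on the solution, and it replaces the Minty transformation used in the area estimates of Alberti & Ambrosio [1]. We pass from an integral estimate to a pointwise one by means of the Ornstein–Uhlenbeck maximal function, a device used for Sobolev functions by Ambrosio, Bruè & Trevisan [1] and Shaposhnikov [1]. The coupling then controls the length. When the coupling vanishes, the reciprocal of the length still satisfies a second-difference condition of the kind studied by Zygmund [1].

**4.** Section 1 collects deterministic inequalities. Section 2 contains the integral estimate, and Section 3 the theorem on directions. Statements a), b) and (2) are proved in Section 4, and d) in Section 5. Section 6 gives the examples, including the one showing optimality in c).

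## 1. COMPARISON OF SOLUTIONS

We identify Euclidean spaces with their duals and put $Z=X\times Y$ and $\mathcal L=L(X,Y)$. The components of $h\in Z$ are $h_x,h_q$. For operators, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm. The letter $C$ denotes absolute constants.

Fix $p,y$ and set

$$M(z)=(\partial U(x)-p)\times(\partial V^*(q)-y),\qquad K_Az=(A^*q,-Ax),$$

$$S(A,u)=\{z\mid u\in M(z)+K_Az\},\qquad S(A)=S(A,0).$$

Thus $S(A,u)$ is the solution set of (1) with $(p,y)$ replaced by $(p,y)+u$. The map $M$ is maximal monotone, and $K_A$ is skew-symmetric with norm $\|A\|$. We use standard facts on monotone maps as given in Bauschke & Combettes [1].

**Definition 1.1.** The *balance* of $z=(x,q)\neq0$ is $b(z)=\min(|x|,|q|)/|z|$. We put $b(0)=0$.

The adjoint of $B\mapsto K_Bz$ is the map $J_z:Z\to\mathcal L$ given by $J_zh=qh_x^*-h_qx^*$. We have $\|J_z\|\le|z|$, $J_zh=-J_hz$ and

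$$J_z^*J_{z'}h=\big(\langle q,q'\rangle h_x-\langle h_q,q\rangle x',\ \langle x,x'\rangle h_q-\langle h_x,x\rangle q'\big).\tag{1.1}$$

If $b(z)>0$, the kernel of $J_z^*J_z$ is $\mathbb Rz$, and its other eigenvalues are among $|x|^2,|q|^2,|z|^2$. Hence

$$|J_zh|\ge\min(|x|,|q|)\,d(h,\mathbb Rz).\tag{1.2}$$

In particular, each $u\perp z$ can be written as $K_Bz$ with $|B|\le|u|/\min(|x|,|q|)$.

The set $S(A,u)$ consists of the saddle points of

$$U(x)-\langle p+u_x,x\rangle+\langle q,Ax+y+u_q\rangle-V^*(q).$$

It is therefore a product of two closed convex sets. Let $v(A,u)$ denote the saddle value. If $z\in S(A,u)$ and $z'\in S(A',u')$, evaluating both saddle functions at $(x',q)$ gives

$$v(A',u')-v(A,u)\ge\langle q,(A'-A)x'\rangle-\langle u'_x-u_x,x'\rangle+\langle u'_q-u_q,q\rangle.\tag{1.3}$$

The monotonicity of $M$ alone gives

$$\langle K_{A'-A}z',z\rangle\ge0\qquad\text{for }z\in S(A),\ z'\in S(A').\tag{1.4}$$

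**Lemma 1.2.** Suppose that $S(A,u)$ is nonempty and bounded. For every open set containing it, $S(A',u')$ is nonempty and contained in that set when $(A',u')$ is close enough to $(A,u)$.

*Proof.* Add to $U$ and $V^*$ the indicators of closed balls whose interiors contain the two factors of $S(A,u)$. The truncated system is solvable for all parameters. In the interior of the product of the balls, it has the same solutions as the original system. By convexity, the two solution sets coincide whenever one of them is a nonempty compact subset of that interior.

This applies at $(A,u)$. The truncated solution map has a closed graph and takes its values in a compact set, so it is upper semicontinuous. The same observation therefore applies at nearby parameters, and the claim follows. ■

The next result recovers the missing direction. It turns an estimate for changes of $A$ into an estimate for all changes of $(p,y)$.

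**Proposition 1.3.** Let $z\in S(A)$ with $b(z)\ge\eta>0$. Let $\beta>0$ and $0\le\omega\le\eta|z|/2$. Assume that, whenever $|B|\le\beta$, the set $S(A+B)$ contains a point within distance $\omega$ of $z$. Then

$$|z'-z|\le9\omega/\eta\qquad\text{for }|u|\le\eta\beta|z|/8,\quad z'\in S(A,u).$$

*Proof.* Let $|B|\le\beta$ and take $z''\in S(A+B)$ with $|z''-z|\le\omega$. Summing (1.3) along the cycle $z,z',z'',z$ and along the reverse cycle gives

$$\langle q',Bx''\rangle-\langle q'',Bx\rangle\le\langle u_x,x'-x''\rangle+\langle u_q,q'-q\rangle,$$

$$\langle q,Bx''\rangle-\langle q'',Bx'\rangle\le\langle u_x,x'-x\rangle+\langle u_q,q'-q''\rangle.$$

Moreover,

$$\langle q'',Bx\rangle-\langle q,Bx''\rangle=\langle K_B(z''-z),z\rangle\le\beta\omega|z|.$$

Both $\langle q'-q,Bx''\rangle$ and $-\langle q'',B(x'-x)\rangle$ are therefore at most

$$\beta\omega|z|+|u|(|z'-z|+\omega).$$

If $q'\ne q$, choose $B=\beta(q'-q)x^*/(|q'-q||x|)$. Then $\langle q'-q,Bx''\rangle\ge\beta|q'-q|\eta|z|/2$, so

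$$|q'-q|\le2\omega/\eta+(|z'-z|+\omega)/4.$$

If $x'\neq x$, the choice $B=-\beta q(x'-x)^*/(|q||x'-x|)$ gives the same bound for $|x'-x|$. Adding the two bounds proves the claim. ■

## 2. AN INTEGRAL ESTIMATE FOR SMOOTH MONOTONE MAPS

In this section $M$ is any smooth, strongly monotone map from $Z$ to $Z$ with $M(0)\ne0$. The equation $M(z)+K_Az=0$ then has a unique solution $z(A)$, which is nonzero and depends smoothly on $A$.

Let $\Pi$ be the orthogonal projector onto $z(A)^\perp$, and set

$$\zeta=z/|z|,\qquad H=(DM(z)+K_A)^{-1},\qquad T=\Pi H\Pi,\qquad\nu(A)=\operatorname{tr}T+|T|.$$

The function $\nu$ is bounded, and $T$ has positive definite symmetric part on $z^\perp$. Differentiating the equation yields

$$Dz(A)B=-HK_Bz,\qquad D\zeta(A)=-TJ_\zeta^*.\tag{2.1}$$

We take $A=A_0+G$, where $G$ has independent standard Gaussian entries. Recall that $\mathbb E\|G\|^2\le CN$.

**Proposition 2.1.** For $0<\eta<1$,

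$$\mathbb E\big[\nu(A)\,\mathbf 1_{\{b(z(A))\ge\eta\}}\big]\le C\sqrt N/\eta.$$

The proof rests on the following change of variable. Fix $e\in X$ and $\varepsilon>0$. When $a:=\langle e,x\rangle>0$ and $q\ne0$, put

$$Q(z)=z-\frac{|z|^2}{a}(e,0),\qquad B(z)=\frac{q}{|q|^2}\Big(\frac{|z|^2}{a}e-x\Big)^{*}.$$

A direct computation gives

$$K_{B(z)}z=-Q(z).\tag{2.2}$$

If $e^\perp$ is the component of $e$ orthogonal to $x$, then

$$B(z)=q\Big(\frac{x}{|x|^2}+\frac{|z|^2}{a|q|^2}e^\perp\Big)^*.\tag{2.3}$$

Define $\Phi_e(A)=A+\varepsilon B(z(A))$ on the open set where $a>0$ and $q\ne0$.

**Lemma 2.2.** The map $\Phi_e$ is injective and has positive Jacobian. Fix $A$ in its domain and let $\tilde e=e-2e^\perp$. Then

$$\det D\Phi_e(A)+\det D\Phi_{\tilde e}(A)\ge2\det(I+\varepsilon T)\ge\varepsilon\nu(A).\tag{2.4}$$

*Proof.* a) The map $Q$ is monotone on the half-space $a>0$, because

$$\langle Q(z)-Q(z'),z-z'\rangle=aa'\,|z/a-z'/a'|^2.$$

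If $\Phi_e(A)=\tilde A$, then by (2.2) the point $z(A)$ is a zero of $M+K_{\tilde A}+\varepsilon Q$ in this half-space. There is at most one such zero. Thus $\tilde A$ determines $z(A)$, and hence $A$.

b) Put $\Lambda=DQ(z)+K_{B(z)}$. Differentiating (2.2) gives $\Lambda h=-K_{DB(z)h}z$, so the range of $\Lambda$ is orthogonal to $z$. Since $B$ is homogeneous of degree zero, $\Lambda z=0$. Hence $\Lambda=\Pi\Lambda\Pi$. By (2.1) and the identity $\det(I+EF)=\det(I+FE)$,

$$\det D\Phi_e(A)=\det(I+\varepsilon H\Lambda)=\det(I+\varepsilon T\Lambda).$$

From now on we work on $z^\perp$. There, the compression of $DQ(z)$ is $I+ww^*$, with $w=(|z|/a)\Pi(e,0)$. The compression of $K_{qx^*}$ vanishes, since $\Pi(x,0)=-\Pi(0,q)$. It follows from (2.3) that

$$\Lambda=I+ww^*+\Sigma,\qquad\Sigma=f_1f_2^*-f_2f_1^*,$$

where $f_1=\frac{|z|^2}{a|q|^2}(e^\perp,0)$ and $f_2=\Pi(0,q)$. Replacing $e$ by $\tilde e$ changes the sign of $\Sigma$.

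c) Set $\Theta=T^{-1}+\varepsilon I$. A matrix $E$ with positive definite symmetric part satisfies

$$\det(E+\varepsilon ww^*)=(1+\varepsilon\langle w,E^{-1}w\rangle)\det E\ge\det E>0.$$

Consequently $\det D\Phi_e(A)\ge\det T\,\det(\Theta+\varepsilon\Sigma)>0$.

The function $s\mapsto\det(\Theta+s\Sigma)$ is a polynomial of degree at most two. Its coefficient of $s^2$ is

$$\det\Theta\cdot\det\big(\langle f_i,\Theta^{-1}f_j\rangle\big)_{i,j=1,2}.$$

This is nonnegative, because the last matrix has positive semidefinite symmetric part. Adding the values at $s=\pm\varepsilon$ proves the first inequality of (2.4).

The eigenvalues of $T$ have nonnegative real parts, so $\det(I+\varepsilon T)\ge\varepsilon\operatorname{tr}T$. Also,

$$\det(I+\varepsilon T)^2=\det\big(I+\varepsilon(T+T^*)+\varepsilon^2T^*T\big)\ge\det(I+\varepsilon^2T^*T)\ge\varepsilon^2|T|^2.$$

These two bounds give the second inequality. ■

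*Proof of Proposition 2.1.* For $j\ge1$, set

$$\Omega_j=\{A\mid b(z(A))\ge\eta,\ (j-1)\sqrt N\le\|G\|<j\sqrt N\},\qquad\varepsilon=\frac{\eta}{5j\sqrt N}.$$

Call $e$ *admissible* for $A\in\Omega_j$ if

$$a\ge|x|,\qquad|e^\perp|\le2\sqrt N,\qquad|\langle G^*q,e^\perp\rangle|\le2\|G\||q|.$$

Let $e$ be standard Gaussian. For fixed $A$, the variables $a$ and $e^\perp$ are independent, and each of the last two conditions fails with probability at most $1/4$. Hence $e$ is admissible with probability at least $1/14$. Admissibility and the law of $e$ are both invariant under $e\mapsto\tilde e$.

On $\Omega_j$ we have $|q|/|x|\le1/\eta$ and $|z|^2/(|x||q|)\le2/\eta$. For admissible $e$, formula (2.3) therefore gives

$$|\langle G,B(z)\rangle|\le5\|G\|/\eta\le1/\varepsilon,\qquad|B(z)|\le5\sqrt N/\eta\le1/\varepsilon.$$

If $\rho$ denotes the density of $A$, it follows that

$$\rho(\Phi_e(A))\ge\exp(-3/2)\rho(A),\qquad\|\Phi_e(A)-A_0\|\ge(j-2)\sqrt N.$$

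Since $\Phi_e$ is injective, for each fixed $e$ we obtain

$$\int_{\Omega_j}\mathbf 1_{\{e\text{ admissible}\}}\det D\Phi_e(A)\,\rho(A)\,dA\le C\,\mathbb P\big(\|G\|\ge(j-2)\sqrt N\big).$$

Averaging over $e$ and using (2.4) yields

$$\int_{\Omega_j}\nu\rho\,dA\le\frac{Cj\sqrt N}{\eta}\,\mathbb P\big(\|G\|\ge(j-2)\sqrt N\big).$$

We sum over $j$ and use $\mathbb E\|G\|^2\le CN$. ■

## 3. THE DIRECTION THEOREM

We return to the convex problem of Section 1.

**Definition 3.1.** For a nonzero $z\in S(A)$, let $\lambda(A,z)\in[0,+\infty]$ be the infimum of the numbers $\ell\ge0$ such that

$$d(z',\mathbb Rz)\le\ell\,|z'|\,|A'-A|\qquad\text{for all }A'\in\mathcal L,\ z'\in S(A').$$

**Theorem 3.2.** Let $A=A_0+\sigma G$, with $\sigma>0$. For $0<\eta<1$ and $\ell>0$,

$$\mathbb P\big(\exists z\in S(A):\ b(z)\ge\eta,\ \lambda(A,z)>\ell\big)\le\frac{C\sqrt N}{\eta^4\sigma\ell}.\tag{3.1}$$

Moreover, for almost every $A$, each $z\in S(A)$ with $b(z)>0$ satisfies $S(A)=\{z\}$ and $\lambda(A,z)<\infty$.

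The events in (3.1) and (2) are projections of countable unions of compact sets, so they are Borel sets. Dividing the saddle function by $\sigma$, we may take $\sigma=1$ throughout this section. We need two lemmas.

**Lemma 3.3.** Let $g$ be a standard Gaussian vector in a Euclidean space, and let $R$ be a smooth Lipschitz map of that space into itself. Suppose that $|d|\le1$, $a\ge0$, and $\langle R(h),h-d\rangle\ge-a$ for all $h$. Then

$$|\mathbb ER(g)|\le a+C\,\mathbb E\big(|\operatorname{div}R(g)|+\|DR(g)\|\big).$$

*Proof.* We may assume that $m=\mathbb ER(g)\ne0$. Write $d-m/|m|=\alpha n$, with $|n|=1$ and $0\le\alpha\le2$. Fix a smooth, compactly supported $\chi_0\ge0$ on $\mathbb R$ such that $\mathbb E\chi_0(g_1)=1$ and $\mathbb Eg_1\chi_0(g_1)=2$. The function

$$\chi(g)=1-\alpha/2+(\alpha/2)\chi_0(\langle g,n\rangle)$$

is nonnegative and satisfies $\mathbb E\chi=1$ and $\mathbb E[\chi\cdot(g-d)]=-m/|m|$. Gaussian integration by parts gives

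$$-a\le\mathbb E\big[\chi\langle R,g-d\rangle\big]=-|m|+\mathbb E\big[\chi\operatorname{div}R+\langle\nabla\chi-\chi d,R-m\rangle\big].$$

Here $\chi\le C$, and $\nabla\chi$ is a multiple of $n$ of norm at most $C$. It remains to apply the Gaussian Poincaré inequality $\mathbb E|f-\mathbb Ef|\le C\,\mathbb E|\nabla f|$ (Pisier [1]) to the scalar functions $\langle R,n\rangle$ and $\langle R,d\rangle$. ■

For a map $\zeta$ from $\mathcal L$ to the unit sphere of $Z$, put

$$L_\zeta(A)=\sup_{A'\ne A}\frac{|\zeta(A')-\zeta(A)|}{|A'-A|}.$$

**Lemma 3.4.** In the setting of Section 2, for $0<\eta<1$ and $\ell>0$,

$$\mathbb P\big(b(\zeta(A))>\eta,\ L_\zeta(A)>2\ell\big)\le\frac{C\sqrt N}{\eta^3\ell}.\tag{3.2}$$

*Proof.* We may suppose that $\ell\ge2$.

a) Choose a smooth function $\varphi:Z\to[0,1]$ with $|\nabla\varphi|\le C/\eta$. On the unit sphere we require it to equal $1$ where $b\ge\eta$ and to vanish where $b\le\eta/2$. Set

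$$\Psi=\varphi(\zeta)\zeta,\qquad f=\eta^{-1}\nu\,\mathbf 1_{\{b(\zeta)\ge\eta/2\}}.$$

Proposition 2.1 gives $\mathbb Ef\le C\sqrt N/\eta^2$. By (2.1),

$$D\Psi=-(\varphi I+\zeta\nabla\varphi^*)TJ_\zeta^*.$$

We claim that, for each fixed unit vector $\zeta'$,

$$|D\Psi|+|\operatorname{div}(J_{\zeta'}\Psi)|\le Cf.\tag{3.3}$$

The bound on $|D\Psi|$ is immediate. The divergence equals

$$-\operatorname{tr}\big[(\varphi I+\zeta\nabla\varphi^*)TJ_\zeta^*J_{\zeta'}\big].$$

By (1.1), $J_\zeta^*J_{\zeta'}$ is the sum of a matrix $\operatorname{diag}(\alpha_1I_X,\alpha_2I_Y)$, with $|\alpha_i|\le1$, and an operator of rank at most two and norm at most one. Both diagonal blocks of $T$ have nonnegative trace. Hence the term containing $\varphi I$ is at most $\operatorname{tr}T+2\|T\|$ in absolute value. The other term has rank at most one and contributes at most $C\|T\|/\eta$. This proves (3.3).

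b) Let $g$ be an independent copy of $G$, and put $\beta_s=(1-e^{-2s})^{1/2}$. The Ornstein–Uhlenbeck semigroup and its maximal function are

$$P_sf(A)=\mathbb E_gf(A_0+e^{-s}G+\beta_sg),\qquad f^\sharp=\sup_{s>0}\frac1s\int_0^sP_\tau f\,d\tau.$$

The maximal ergodic theorem for semigroups that contract $L^1$ and $L^\infty$ (Dunford & Schwartz [1], Section VIII.7) gives

$$\mathbb P(f^\sharp>\tau)\le C\,\mathbb Ef/\tau.\tag{3.4}$$

We also have

$$\mathbb E\sup_{s\le2/\ell^2}|P_s\Psi-\Psi|\le(\pi/\ell)\,\mathbb E|D\Psi|.\tag{3.5}$$

To see this, use the Maurey–Pisier rotation $A(\theta)=A_0+G\cos\theta+g\sin\theta$. The angles with $\cos\theta=e^{-s}$ and $s\le2/\ell^2$ lie in $[0,\pi/\ell]$. The supremum is thus at most $\mathbb E_g\int_0^{\pi/\ell}|D\Psi(A(\theta))\dot A(\theta)|\,d\theta$. For each $\theta$, the matrix $A(\theta)$ has the law of $A$, and $\dot A(\theta)$ is an independent standard Gaussian matrix. This gives (3.5).

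Let $c_0>0$ be a small absolute constant. By (3.3)–(3.5) and Markov's inequality, outside an event of probability at most $C\sqrt N/(\eta^3\ell)$ we have

$$f^\sharp(A)+\|G\|\le c_0\eta\ell,\qquad\sup_{s\le2/\ell^2}|P_s\Psi(A)-\Psi(A)|\le\eta/2.\tag{3.6}$$

c) Fix $A$ satisfying (3.6) and $b(\zeta(A))>\eta$. Let $0<r=|A'-A|\le1/\ell$, and write $\zeta=\zeta(A)$ and $\zeta'=\zeta(A')$. There is an $s\in[r^2,2r^2]$ with $P_sf(A)\le2f^\sharp(A)$. Then $\beta=\beta_s$ lies in $[r,2r]$. Set

$$W=A_0+e^{-s}G+\beta g,\qquad R(g)=-J_{\zeta'}\Psi(W),\qquad d=(A'-A)/\beta.$$

Inequality (1.4) gives $\langle R(g),W-A'\rangle\ge0$. Furthermore,

$$W-A'=\beta(g-d)-(1-e^{-s})G,\qquad|\langle R,G\rangle|\le\|G\|,\qquad1-e^{-s}\le\beta^2.$$

Therefore $\langle R(g),g-d\rangle\ge-\beta\|G\|$. With $m=P_s\Psi(A)$, Lemma 3.3 and (3.3) yield

$$|J_m\zeta'|=|J_{\zeta'}m|\le Cr\big(f^\sharp(A)+\|G\|\big).$$

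The same argument, with the same $s$ and with $d=0$, gives this bound for $|J_m\zeta|$.

Since $\Psi(A)=\zeta$, both components of $m$ have norm at least $\eta/2$. By (1.2) and (3.6), if $c_0$ is small enough,

$$d(\zeta',\mathbb R\zeta)\le d(\zeta',\mathbb Rm)+d(\zeta,\mathbb Rm)\le\ell r/2\le1/2.$$

By continuity, $\langle\zeta(A'),\zeta\rangle$ stays positive on the ball $|A'-A|\le1/\ell$. Thus $|\zeta'-\zeta|\le\ell r$ on this ball. Outside it, $|\zeta'-\zeta|\le2\le2\ell r$. Hence $L_\zeta(A)\le2\ell$. ■

*Proof of Theorem 3.2.* a) Assume first that $0\notin M(0)$ and that $U$ and $V^*$ have bounded domains. Then $S(A)$ is nonempty for every $A$ and never contains $0$. For $w\in Z$, let $z_w(A)$ be the projection of $w$ onto $S(A)$, and put $\zeta_w=z_w/|z_w|$. We show that $\zeta_w$ satisfies (3.2).

By Fatou's lemma, (3.2) is preserved under pointwise limits of maps into the sphere. Let $z^\varepsilon(A)$ be the zero of $M+K_A+\varepsilon(\cdot-w)$. By the convergence theorem for Tikhonov regularization, $z^\varepsilon(A)\to z_w(A)$ as $\varepsilon\downarrow0$. For small $\varepsilon$ we have $\varepsilon w\notin M(0)$, so $z^\varepsilon$ vanishes nowhere.

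Fix such an $\varepsilon$. Mollify the Yosida approximation of $M$ of index $1/k$ to obtain a smooth monotone map $M_k$ within uniform distance $1/k$ of that approximation. For $m\in M(z)$ we then have $|M_k(z+m/k)-m|\le1/k$. By strong monotonicity, the zero of $M_k+K_A+\varepsilon(\cdot-w)$ tends to $z^\varepsilon(A)$ for every $A$. In particular, $M_k(0)\ne\varepsilon w$ for large $k$. Lemma 3.4 applies to these maps, and two passages to the limit give (3.2) for $\zeta_w$.

b) Let $z'\in S(A')$ be arbitrary, and put $\zeta'=z'/|z'|$. By (1.4), $\langle K_B\zeta',\zeta_w(A'-B)\rangle\ge0$ for all $B$. Hence

$$\langle B,J_{\zeta'}\zeta_w(A)\rangle\ge-|B|\,L_{\zeta_w}(A)\,(|A'-A|+|B|).$$

Let $B$ tend to zero in the direction $-J_{\zeta'}\zeta_w(A)$. If $b(z_w(A))>0$, then (1.2) gives

$$\lambda(A,z_w(A))\le L_{\zeta_w}(A)/b(z_w(A)).\tag{3.7}$$

For almost every $A$, it follows that $\lambda(A,z_w(A))<\infty$ for all rational $w$ with $b(z_w(A))>0$. Suppose that such an $A$ has a solution $z$ with $b(z)>0$. Choosing $w$ close to $z$ and taking $A'=A$ in Definition 3.1, we see that $S(A)$ lies on a line through the origin. This line is $\mathbb Rz$. Since $S(A)$ is a product and both components of $z$ are nonzero, $S(A)=\{z\}$. In particular $z=z_0(A)$. Now (3.1) follows from (3.7) and from (3.2), used with $\eta/2$.

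c) If the domains are unbounded, add to $U$ and $V^*$ the indicators of the balls of radius $k$ about the origin. This preserves the condition $0\notin M(0)$ and all solutions of norm less than $k$. A violation of uniqueness, or of the inequality in Definition 3.1, involves only two solutions. It therefore occurs in all sufficiently large truncations. Both assertions follow by letting $k\to\infty$.

d) Finally, suppose that $0\in M(0)$, so that $0\in S(A)$ for every $A$. If $(x,q)\in S(A)$ has positive balance, then also $(x,0)\in S(A)$. Add to $U$ the indicator of a closed ball with rational center and radius which contains $x$ in its interior and does not contain $0$. Both pairs remain solutions, and c) applies to the new problem. Thus $A$ belongs to one of countably many null sets. In this case almost no operator has a solution of positive balance, and both assertions hold. ■

## 4. REGULARITY OF SOLUTIONS FOR ALMOST EVERY OPERATOR

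**Definition 4.1.** For a nonzero $z\in S(A)$, let $\kappa(A,z)\in[0,+\infty]$ be the infimum of the numbers $t\ge0$ such that

$$\min\{|z'-z|,|z|\}\le t|u|\qquad\text{for all }u\in Z,\ z'\in S(A,u).$$

We measure a change of all three parameters by $\delta=|u|+|z|\,\|A'-A\|$.

**Theorem 4.2.** Let $U,V$ be proper lower semicontinuous convex functions, and let $p,y$ be arbitrary. For almost every $A\in\mathcal L$, every $z=(x,q)\in S(A)$ with $x\ne0$ and $q\ne0$ has the following properties.

i) We have $S(A)=\{z\}$. For small $\delta$, the set $S(A',u)$ is nonempty and lies within distance $O(\delta\log(1/\delta))$ of $z$. The implied constant depends on the problem and on $A$.

ii) If $\langle q,Ax\rangle\ne0$, then $\kappa=\kappa(A,z)$ is finite. Whenever $4\kappa\delta\le|z|$, the set $S(A',u)$ is nonempty and lies within distance $2\kappa\delta$ of $z$.

iii) If $\langle q,Ax\rangle\ne0$, there is a linear map $B\mapsto(\dot x,\dot q)$ such that $S(A+B)$ lies within distance $o(|B|)$ of $z+(\dot x,\dot q)$. It satisfies

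$$\begin{aligned}-B^*q&\in D\partial U(x,p-A^*q)(\dot x)+A^*\dot q,\\Bx&\in-A\dot x+D\partial V^*(q,Ax+y)(\dot q).\end{aligned}\tag{4.1}$$

Here $D$ is the contingent derivative, whose graph is the contingent cone to the graph of the map.

Furthermore, if $A=A_0+\sigma G$, inequality (2) holds with $\kappa=\kappa(A,z)$ for all $A_0\in\mathcal L$ and all $\sigma,\vartheta,t>0$.

The coupling enters the proof through the following lemma.

**Lemma 4.3.** Let $z\in S(A)$ satisfy $|\langle q,Ax\rangle|\ge\vartheta\|A\||z|^2>0$. If $\lambda(A,z)\le\ell$ and $\|A\|^{-1}\le\ell$, then $\kappa(A,z)\le432\,\ell/\vartheta^3$.

*Proof.* The hypothesis implies $\vartheta\le1/2$ and $b(z)\ge\vartheta$. Let $z'\in S(A,u)$, and write $\Delta=z'-z=sz+d$ with $d\perp z$. The monotonicity of $\partial U$ and of $\partial V^*$, used separately, gives

$$\langle u_x-A^*\Delta_q,\Delta_x\rangle\ge0,\qquad\langle u_q+A\Delta_x,\Delta_q\rangle\ge0.$$

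Thus $|\langle\Delta_q,A\Delta_x\rangle|\le|u||\Delta|$. Expanding the left side, we obtain

$$\vartheta s^2|z|^2\le|u||\Delta|/\|A\|+|s||z||d|+|d|^2/2.$$

Adding $\vartheta|d|^2$ to both sides yields

$$\vartheta|\Delta|\le|u|/\|A\|+2|d|.\tag{4.2}$$

A point $z'\in S(A+B)$ belongs to $S(A,-K_Bz')$. For such a point, (4.2) gives $\vartheta|z'-z|\le3\ell|B||z'|$. With $\mu=6\ell/\vartheta$, it follows that

$$|z'-z|\le\mu|B||z|\qquad\text{for }|B|\le1/\mu,\ z'\in S(A+B).\tag{4.3}$$

In particular $S(A)=\{z\}$. Within the ball $|B|\le1/\mu$, the set where $S(A+B)\ne\emptyset$ is closed by (4.3) and open by Lemma 1.2. It is therefore the whole ball.

Suppose that $0<|u|\le\vartheta^2|z|/(16\mu)$. Apply Proposition 1.3 with

$$\eta=\vartheta,\qquad\beta=\frac{8|u|}{\vartheta|z|},\qquad\omega=\mu\beta|z|.$$

It gives $|z'-z|\le72\mu|u|/\vartheta^2$ for $z'\in S(A,u)$. For larger $|u|$ we have $|z|\le16\mu|u|/\vartheta^2$. Hence $\kappa\le72\mu/\vartheta^2$. ■

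*Proof of Theorem 4.2.* a) Considering a single entry of $A=A_0+\sigma G$ shows that $\mathbb P(\|A\|^{-1}>\ell)\le1/(\sigma\ell)$. The event in (2) is empty if $\vartheta>1/2$. Otherwise, take $\eta=\vartheta$ and $\ell=\vartheta^3t/432$ in Theorem 3.2. Lemma 4.3 then gives (2).

For the rest of the proof, let $A$ lie outside the null set of Theorem 3.2. Then $S(A)=\{z\}$ and $\lambda(A,z)<\infty$.

b) We prove i). By Lemma 1.2, for small $B$ the set $S(A+B)$ is nonempty and close to $z$. Each of its elements can be written as

$$z'=\frac{z+d}{1+\tau},\qquad d\perp z,\quad|d|=O(|B|),\quad|\tau|\le1/2.$$

Let $\tau^*(r)$ be the supremum of $|\tau|$ over all such elements with $|B|\le r$. Take $|B_1|\le r$, $B_2=2r\,qx^*/(|q||x|)$ and $z_i\in S(A+B_i)$. Summing (1.3) around the cycle $z,z_1,z_2,z$ gives

$$\langle q,B_1x_1\rangle+\langle q_1,(B_2-B_1)x_2\rangle-\langle q_2,B_2x\rangle\le0.$$

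Put $m_i=\langle q,B_ix\rangle$ and multiply by $(1+\tau_1)(1+\tau_2)$. We obtain $m_1\tau_2-m_2\tau_1\le O(r^2)$. The reverse cycle gives the same bound with the opposite sign. Since $m_2=2r|x||q|$ and $|m_1|\le m_2/2$,

$$\tau^*(r)\le\tfrac12\tau^*(2r)+O(r).$$

Iteration gives $\tau^*(r)=O(r\log(1/r))$. This is the required estimate for changes of $A$ alone.

Proposition 1.3, with $\beta$ proportional to $|u|$, transfers the estimate to $S(A,u)$. Finally, for small $\delta$, the set $S(A',u)$ is nonempty and close to $z$ by Lemma 1.2. Each of its elements satisfies

$$z'\in S(A,u-K_{A'-A}z'),\tag{4.4}$$

and the second argument is $O(\delta)$. This proves i).

c) Suppose that $\langle q,Ax\rangle\neq0$. Then $\kappa<\infty$ by Lemma 4.3. Let $4\kappa\delta\le|z|$, and let $z'\in S(A',u)$ satisfy $|z'-z|\le|z|$. By (4.4),

$$|z'-z|\le\kappa\big(\delta+\|A'-A\||z'-z|\big)\le\kappa\delta+|z'-z|/4.$$

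Thus $|z'-z|\le4\kappa\delta/3\le|z|/3$. By convexity, if $S(A',u)$ meets the closed ball of radius $|z|$ about $z$, then all its points satisfy this bound.

Consider the parameters for which $S(A',u)$ meets that ball. They form a nonempty closed subset of the convex region $4\kappa\delta\le|z|$. By Lemma 1.2, this subset is also relatively open. It is therefore the whole region, which proves ii).

d) Stepanov's theorem (Federer [1], 3.1.9) states that a map $h$ between Euclidean spaces is differentiable at almost every point $A$ at which $|h(A')-h(A)|=O(|A'-A|)$. Consider the open set where $S(A')$ is nonempty and bounded. On it, apply the theorem to the element of least norm of $S(A')$ and to the diameter of $S(A')$.

By ii), both maps are differentiable at almost every operator having a solution with nonzero coupling. The diameter attains its minimum $0$ there, so its derivative vanishes. This gives the expansion in iii). Taking difference quotients in (1) along $A+sB$ gives (4.1). ■

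## 5. SEMIALGEBRAIC DATA

For semialgebraic data, the neighborhood estimate sought by Aubin holds for a generic operator, whether or not the coupling vanishes. This covers linear, second-order cone and semidefinite programs with any prescribed cost and right-hand side.

**Theorem 5.1.** Assume that the graphs of $\partial U$ and $\partial V$ are semialgebraic, and fix $p,y$. There is a proper algebraic subset of $\mathcal L$ outside which the following holds. If $S(A)$ contains a pair with $x\ne0$ and $q\ne0$, then $S$ is single-valued and Lipschitz on a neighborhood of $(A,0)$.

We use the following facts from van den Dries [1].

- A semialgebraic set with empty interior lies in a proper algebraic subset.
- A semialgebraic map on an open set is $C^1$ off a relatively closed semialgebraic set of smaller dimension.
- If $E$ is nonempty and semialgebraic, then $\dim(\overline E\setminus E)<\dim E$.
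- In a semialgebraic family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.

*Proof.* The operators for which the assertion fails form a semialgebraic set. Suppose that it contains an open ball $\mathcal O$. We shall shrink this ball several times and reach a contradiction.

a) By Theorem 3.2, some operator in $\mathcal O$ has a unique solution $e$, with $b(e)>0$. Fix a closed ball about $e$ on which $|x|$, $|q|$ and $\langle e,z\rangle$ are bounded below by a positive number. By Lemma 1.2, we may assume that $S(A,se)$ is nonempty and lies in the interior of this ball for all $A\in\mathcal O$ and $|s|<s_0$. Let $h(A,s)$ be its element of least norm. The map $h$ is bounded and semialgebraic.

The points with $s\ne0$ near which $h$ is not $C^1$ form a set of dimension at most $\dim\mathcal L$. Its closure meets $\{s=0\}$ in a set of dimension less than $\dim\mathcal L$. After shrinking $\mathcal O$ and $s_0$, we may therefore assume that $h$ is $C^1$ for $s\ne0$.

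Along lines parallel to the coordinate axes of $\mathcal L$, the components of $h(\cdot,s)$ have uniformly bounded variation. Hence $\int_{\mathcal O}|D_Ah(A,s)|\,dA$ is bounded independently of $s\neq0$. For each $A$, the two one-sided limits of $|D_Ah(A,s)|$ at $s=0$ exist in $[0,+\infty]$. By Fatou's lemma they are finite almost everywhere. For some integer $k>1/s_0$, the semialgebraic set

$$\{A\in\mathcal O\mid|D_Ah(A,s)|\le k\text{ for }0<|s|<1/k\}$$

therefore has positive measure and contains a ball, which we again call $\mathcal O$. Redefine $h(\cdot,0)$ as $\lim_{s\downarrow0}h(\cdot,s)$. For every $|s|<1/k$, the map $h(\cdot,s)$ is now a $k$-Lipschitz selection of $S(\cdot,se)$ on $\mathcal O$.

b) Let $\bar A$ be the center of $\mathcal O$. Apply Proposition 1.3, with $\omega=k\beta$, to the problem with data $(p,y)+se$. We obtain a constant $t$ such that

$$|z'-h(A,s)|\le t|u|\qquad\text{for }z'\in S(A,se+u),\tag{5.1}$$

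uniformly for $(A,s,u)$ near $(\bar A,0,0)$. For $u=0$ this follows by letting $\beta\to0$. In particular, $S(\bar A)$ is a singleton, and Lemma 1.2 applies at $(\bar A,0)$.

Take $z_i\in S(A_i,u_i)$, $i=1,2$, with both parameters close to $(\bar A,0)$. Put $s=\langle u_1,z_1\rangle/\langle e,z_1\rangle$, so that $se-u_1\perp z_1$. By (1.2), there is an operator $B=O(|u_1|)$ with $K_Bz_1=se-u_1$. Then $z_1\in S(A_1+B,se)$, so $z_1=h(A_1+B,s)$ by (5.1). Also $z_2\in S(A_1+B,se+u)$, where

$$u=u_2-u_1+K_{A_1-A_2}z_2+K_B(z_2-z_1).$$

If the neighborhood is small enough, (5.1) applies and $t\|B\|\le1/2$. Therefore

$$|z_2-z_1|\le2t\big(|u_2-u_1|+|z_2|\,\|A_2-A_1\|\big).$$

Thus $S$ is single-valued and Lipschitz near $(\bar A,0)$, contrary to the choice of $\mathcal O$. ■

## 6. EXAMPLES

In all the examples $p=0$ and $y=0$.

**Example 1. The coupling assumption cannot be dropped.**

Let $X=\mathbb R$, $Y=\mathbb R^2$ and $U=0$. Consider the open set of operators $A=\alpha(1,\theta)$ with $\alpha>0$ and $0<\theta<1$. There is a finite convex function $V$ such that each of these operators has a unique solution, with $x\ne0$ and $q\ne0$, and yet

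$$\limsup_{A'\to A}\frac{|x(A')-x(A)|}{|A'-A|}=+\infty\qquad\text{for almost every such }A.\tag{6.1}$$

*Proof.* Let $w(\theta)=\sum_{j\ge0}2^{-j}\cos(2^j\theta)$. On an interval of length $h\le1$, the oscillation of $w$ is $O(\sqrt h)$. The mean of $w$ over the interval differs from the average of its two endpoint values by at most

$$\sum_{j\ge0}2^{-j}\min(2,4^jh^2)=O(h).$$

Put $m(\theta)=\int_0^\theta e^{2w}$. Expanding $\exp(2w-w(\theta)-w(\theta'))$ to second order, we find a constant $k$ such that, for distinct $\theta,\theta'\in[0,1]$,

$$\Big|\log\frac{m(\theta')-m(\theta)}{\theta'-\theta}-w(\theta)-w(\theta')\Big|<k|\theta'-\theta|.$$

Set $r(\theta)=e^{w(\theta)-k\theta}$ and $\rho(\theta)=e^{w(\theta)+k\theta}$. Considering the two signs of $\theta'-\theta$ separately gives

$$m(\theta')>m(\theta)+\rho(\theta)r(\theta')(\theta'-\theta)\qquad(\theta'\ne\theta).\tag{6.2}$$

Define

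$$V(\xi_1,\xi_2)=\max_{0\le\tau\le1}\big[m(\tau)+\rho(\tau)(\xi_2-\tau\xi_1)\big].$$

By (6.2), at $\xi=r(\theta)(1,\theta)$ the maximum is attained only for $\tau=\theta$. Hence $V(\xi)=m(\theta)$ and $\nabla V(\xi)=\rho(\theta)(-\theta,1)$. This gradient is orthogonal to $(1,\theta)$, so

$$x=r(\theta)/\alpha,\qquad q=\rho(\theta)(-\theta,1)$$

is a solution, with zero coupling.

If $V(s(1,\theta))\le m(\theta)$, then $\tau\mapsto m(\tau)+\rho(\tau)s(\theta-\tau)$ has a maximum at $\theta$. Its derivative there is $\rho(\theta)(r(\theta)-s)$, so $s=r(\theta)$. Thus the minimizer is unique. The multiplier is unique because $V$ is differentiable at $\xi$.

Hardy [1] proved that $w$ has a finite derivative at no point. By Stepanov's theorem, its difference quotients are unbounded at almost every point. This gives (6.1). ■

**Example 2. The order of (2) is optimal.**

Let $n\ge2$, $X=\mathbb R\times\mathbb R^n$, $Y=\mathbb R$ and $V(s)=s$. Let $U$ be the indicator of $\{1\}\times[-n^{-1/2},n^{-1/2}]^n$. Take $A_0=(\alpha,0,\dots,0)$ and write $A=A_0+\sigma G=(a_0,\dots,a_n)$.

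Almost surely, the solution has $q=1$ and $x_i=-n^{-1/2}\operatorname{sign}a_i$ for $i\ge1$, so $|z|^2=3$. As $\alpha\to\infty$, the ratio $|\langle q,Ax\rangle|/(\|A\||z|^2)$ tends to $1/3$ almost surely.

Changing $p_i$ to $a_i$ makes both signs of $x_i$ optimal. Therefore

$$\kappa\ge\frac{2}{\sqrt n\,\min_{i\ge1}|a_i|}.$$

The right side does not depend on $\alpha$. By independence of the $a_i$, it exceeds $t$ with probability at least $C^{-1}\min\{1,\sqrt n/(\sigma t)\}$. Thus, given $n,\sigma,t$, for large $\alpha$ the event in (2) with $\vartheta=1/4$ has probability at least $C^{-1}\min\{1,\sqrt N/(\sigma t)\}$.

**Example 3. The other restrictions.**

Let $X=Y=\mathbb R$. If $U$ is the indicator of $\{0\}$ and $V=|\cdot|$, then $S(A)=\{0\}\times[-1,1]$ for every $A$. If $U$ is the indicator of $[-1,1]$ and $V=0$, then $S(A)=[-1,1]\times\{0\}$. So neither of the conditions $x\neq0$ and $q\ne0$ can be omitted.

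Next take $V(s)=s$, and let $\partial U^*$ be a maximal monotone map with values in $[1,2]$ and a dense set of jumps. Then $S(A)=\partial U^*(-A)\times\{1\}$, and the coupling is nonzero for $A\ne0$. However, $S$ is not single-valued on any open set. Hence the conclusion of Theorem 5.1 fails for general convex data.

**Example 4. Aubin's assumption need not be generic in the operator.**

Let $X=Y=\mathbb R$, $U'(x)=\max(x,2x-1)$, and $V^*(q)=-\log q$ on $q>0$. Both subdifferentials have semialgebraic graphs. For every $A<0$ the solution is $x=1$, $q=-1/A$, so $x$ stays at the corner of the graph of $U'$.

The Clarke tangent cone at this corner is $\{0\}$. The matrix of second derivatives in Aubin [1] therefore has a one-dimensional range and is surjective for no $A<0$. Theorems 4.2 and 5.1 nevertheless apply.

## REFERENCES

Alberti, G. and L. Ambrosio
[1] A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230 (1999): 259–316.

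Alizadeh, F., J.-P. A. Haeberly and M. L. Overton
[1] Complementarity and nondegeneracy in semidefinite programming. Math. Programming 77 (1997): 111–128.

Ambrosio, L., E. Bruè and D. Trevisan
[1] Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces. arXiv:1712.06315.

Anagnostides, I. and T. Sandholm
[1] Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636.

Aubin, J.-P.
[1] Lipschitz behavior of solutions to convex minimization problems. IIASA Working Paper WP-81-76 (1981); Math. Oper. Res. 9 (1984): 87–111.

Bauschke, H. H. and P. L. Combettes
[1] Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Second edition. Springer (2017).

Benko, M. and R. T. Rockafellar
[1] Primal-dual stability in local optimality. arXiv:2401.00601.

Cui, Y., T. Hoheisel, T. T. A. Nghia and D. Sun
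[1] Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates. arXiv:2409.13118.

van den Dries, L.
[1] Tame Topology and O-minimal Structures. Cambridge University Press (1998).

Drusvyatskiy, D., A. D. Ioffe and A. S. Lewis
[1] Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26 (2016): 513–534.

Dunagan, J., D. A. Spielman and S.-H. Teng
[1] Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011.

Dunford, N. and J. T. Schwartz
[1] Linear Operators, Part I. Interscience (1958).

Federer, H.
[1] Geometric Measure Theory. Springer (1969).

Gfrerer, H. and J. V. Outrata
[1] Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684.

Hardy, G. H.
[1] Weierstrass's non-differentiable function. Trans. Amer. Math. Soc. 17 (1916): 301–325.

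Mignot, F.
[1] Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. 22 (1976): 130–185.

Pisier, G.
[1] Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, Springer (1986): 167–241.

Sankar, A., D. A. Spielman and S.-H. Teng
[1] Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl. 28 (2006): 446–476.

Schneider, U. and P. Tardivel
[1] The geometry of uniqueness, sparsity and clustering in penalized estimation. J. Mach. Learn. Res. 23 (2022).

Shaposhnikov, A.
[1] A note on Lusin-type approximation of Sobolev functions on Gaussian spaces. arXiv:1908.10183.

Spingarn, J. E. and R. T. Rockafellar
[1] The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4 (1979): 425–430.

Tibshirani, R. J.
[1] The lasso problem and uniqueness. Electron. J. Stat. 7 (2013): 1456–1490.

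Zygmund, A.
[1] Smooth functions. Duke Math. J. 12 (1945): 47–76.
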